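# Identifiable Overlap Patterns in Union and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the "union and sums of subspaces" model, each column of a matrix lies in the sum of at most $s$ out of $k$ independent $r$-dimensional subspaces. We ask which patterns of overlap make the subspaces identifiable, in the sense that they give the unique sparsest description of the matrix. For noiseless, fully observed data with generic coefficients, we give a necessary and sufficient condition that can be tested in polynomial time. For $s=2$, $r\ge2$ and $r+2$ columns per subspace, it is Laman's count from planar rigidity. Overlap can help: for $s=2$, $r\ge2$ and $k\ge4$, the smallest identifiable pattern has $kr+3$ columns, whereas $kr+k-1$ are needed without overlap. For $r\ge2$ we also recover every identifiable pattern in exact arithmetic, provided the fully observed rows have rank $kr$. This takes randomized polynomial time when $r$, $s$ and the imbalance between the subspaces are bounded.**

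***Index Terms*—Identifiability, union of subspaces, sum of subspaces, Laman graph, missing data recovery**

## I. Introduction

The columns of a data matrix often fall into a few low-dimensional subspaces. This structure can be used to classify the columns and to recover missing entries [6], [13], and the number of columns that it requires has been studied in [14]. With complete generic data and independent $r$-dimensional subspaces, $r+1$ columns per subspace suffice.

Gao, Wang, Chow, Berger and Seversky [7] introduced the union and sums of subspaces for power system monitoring. A column is a measurement channel, and a subspace is a disturbance. A channel reached by several disturbances lies in the sum of their subspaces. The guarantee in [7] tolerates many missing entries, but it uses more than $3^{r/2}kn$ columns for $k$ subspaces of $\mathbb R^n$, even if nothing is missing. A grid has few channels: the experiment in [7] has 57 columns and 90 rows. The network also dictates which disturbances reach which channels. We therefore ask: *for which overlap patterns do the channels determine the disturbances?*

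The closest earlier results mostly concern $r=1$. Reiersøl [15] studied factor models with unspecified zero positions, and Cohen and Gillis [2] gave sufficient conditions for uniqueness in complete dictionary learning. Sitharam, Tarifi and Wang [18] studied local uniqueness with known labels. Hoffman and McCormick [9] used matchings to make a generic matrix as sparse as possible by row operations, and our Lemma 1 is a block version of their counting argument. For $r=1$ and sums of two, the columns form a bicircular matroid, whose representations and recognition are treated in [4], [17]. For larger $r$ they form a count matroid, and Garamvölgyi, Jordán and Király [8] showed that such matroids determine highly connected graphs. We know of no exact criterion for general $r$ and $s$. One difficulty is that the natural conditions on supports do not decide whether sparse vectors of a generic row space are independent [1].

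This paper makes three contributions, all for independent subspaces of equal dimension with generic coefficients. (1) We characterize the identifiable patterns. The labels are unknown, and a competing description may have arbitrary coefficients. (2) For sums of two and $r\ge2$, we derive a Laman-type count and the least number of columns. (3) For $r\ge2$, we recover every identifiable pattern from the row space, and we determine which erasures can then be filled.

Section II states the results, and Section III reduces them to seven lemmas. Section IV works through examples, and Section V concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation and Main Results

### A. Problem formulation and assumptions

Let $U_i$ be a basis matrix of a subspace $S_i\subset\mathbb R^n$, for $i\in[k]=\{1,\dots,k\}$. Column $e$ of the $n\times N$ matrix $X$ has an unknown *label* $L_e\subset[k]$ with $1\le|L_e|\le s$, and

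$$x_e=\sum_{i\in L_e}U_ia_{ie}.\tag{1}$$

Thus $X=UA$, where $U=[U_1,\dots,U_k]$ and $A$ has $k$ blocks of rows. The list of labels is the *overlap pattern*. A column is *pure* if $|L_e|=1$, *mixed* if $|L_e|\ge2$, and *full* if $|L_e|=s$. The following assumptions hold throughout.

**A1.** We have $k\ge2$, each $S_i$ has dimension $r$, and $U$ has rank $kr$.

**A2.** The vectors $a_{ie}\in\mathbb R^r$ are generic: they avoid the zero set of a nonzero polynomial that depends only on the pattern and on $r,s$.

A2 holds with probability one if the coefficients have a joint density.

A *model* of $X$ is an unordered family of $k$ independent subspaces, of dimension at most $r$, such that every column lies in a sum of at most $s$ of them. Its *cost* is the total number of nonzero components of the columns. We call $X$ *identifiable* if every model other than $\{S_1,\dots,S_k\}$ has larger cost.

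If all columns are full, this says that there is no other model at all. In general some preference for low cost is needed. For instance, if $s=2$ and all columns are pure, every splitting of $S_1+S_2$ into two $r$-dimensional subspaces gives a model. For $s=2$, minimizing the cost means minimizing the number of mixed columns.

### B. Identifiability and its characterization

For $T\subset[k]$, let $E(T)$ be the set of columns whose labels meet $T$. Define the *surplus*

$$g(T)=|E(T)|-r|T|.\tag{2}$$

We write $E(i)$ and $g(i)$ for singletons, and $F+e$ and $F-e$ for adding and removing one element. The first condition is the following.

**C1.** $g(T)\ge g(i)$ whenever $i\in T$. Equivalently, $|E(Q)\setminus E(i)|\ge r|Q|$ whenever $i\notin Q$.

Assume C1, and call $T$ *$i$-tight* if $i\in T$ and $g(T)=g(i)$. We have

$$g(T)+g(T')-g(T\cup T')-g(T\cap T')=|E(T)\cap E(T')|-|E(T\cap T')|\ge0.\tag{3}$$

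So if $T$ and $T'$ are $i$-tight, their union and intersection are $i$-tight, and $E(T\cap T')=E(T)\cap E(T')$. Hence there is a largest $i$-tight set $T_i$. Put $Z_i=E(T_i)\setminus E(i)$. For each $e\in Z_i$ there is also a smallest $i$-tight set $T_{ie}$ that meets $L_e$.

The *exchange digraph* has the columns as its vertices. It has an arc $f\to e$ *through $i$* when

$$f\in E(i),\qquad e\in Z_i,\qquad L_f\cap(T_{ie}-i)\ne\emptyset.\tag{4}$$

Such an arc will allow the index $i$ to move from the label of $f$ to the label of $e$. Distinct indices $i,j$ are *twins* if $T_i=T_j$.

**C2.** The exchange digraph has no directed cycle, and every arc ends at a full column.

**C3.** Either $r=1$ or there are no twins.

**Theorem 1.** *Under A1 and A2, the fully observed matrix $X$ is identifiable if and only if its overlap pattern satisfies C1, C2 and C3. These conditions can be tested in polynomial time.*

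We may thus speak of identifiable patterns. A simple sufficient condition is

$$g(T)>g(i)\quad\text{whenever } i\in T \text{ and } |T|\ge2,\tag{5}$$

since then there are no arcs and no twins.

For $s=2$, the mixed columns are the edges of a multigraph on $[k]$, the *overlap graph*. Let $m(T)$ be the number of its edges inside $T$.

**Corollary 1.** *Let $s=2$, $r\ge2$, and $|E(i)|=r+\gamma$ for all $i$. The pattern is identifiable if and only if*

$$m(T)\le\gamma|T|-\gamma-1\quad\text{for all } T \text{ with } |T|\ge2.\tag{6}$$

For $\gamma=2$, this is Laman's condition $m(T)\le2|T|-3$ for the bars of a generic planar framework to be independent [11].

**Corollary 2.** *Let $s=2$, $r\ge2$ and $k\ge4$. The least number of columns in an identifiable pattern is*

*(a) $kr+k-1$ if all columns must be pure;*

*(b) $kr+3$ if there is no restriction;*

*(c) $kr+r+2$ if all columns must be mixed and $k\ge2r+4$.*

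**Corollary 3.** *Let $s=2$ and let all columns be mixed. Suppose the overlap graph is simple, with minimum degree at least $2r+1$. Then $X$ has a unique model if and only if no component of the graph is the complete graph $K_{2r+2}$.*

### C. Recovery and its theoretical guarantee

Let $C\subset\mathbb R^N$ be the row space of $X$. The *support* of a subspace of $C$ is the set of coordinates at which some vector in it is nonzero. For a set $F$ of columns, define

$$C(F)=\{z\in C: z(e)=0\text{ for all }e\notin F\},\qquad\rho(F)=|F|-\dim C(F).\tag{7}$$

If a matrix has null space $C$, then $\rho(F)$ is the rank of its columns in $F$. The *closure* of $F$ is $\{e:\rho(F+e)=\rho(F)\}$. The running time depends on

$$\gamma=\max_i g(i),\qquad \alpha=\Big\lceil sr\,\frac{\max_i|E(i)|}{\min_i|E(i)|}\Big\rceil.\tag{8}$$

---

**Subroutine 1** Candidate Selection

**Input:** $C$, and either $\gamma$ or $(\alpha,\delta)$.

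(i) Given $\gamma$, list the closures of all sets of at most $\gamma$ columns.

(ii) Given $(\alpha,\delta)$, run $\lceil N^{2\alpha}\log(k/\delta)\rceil$ trials. A trial starts from $W=C$. While $\dim W>r$, it draws $e$ uniformly from the support of $W$ and replaces $W$ by $\{z\in W:z(e)=0\}$. It then lists the closure of the support of $W$.

**Return:** The list.

---

**Subroutine 2** Candidate Refinement

**Input:** The list, sorted by increasing $\rho$.

Set $D=\{0\}$. For each listed $F$ in turn, if $C(F)\not\subset D$, record the pair $(F,\,C(F)\cap D)$ and replace $D$ by $D+C(F)$.

**Return:** The recorded pairs $(\hat E_i,D_i)$.

---

**Subroutine 3** Label Assignment and Erasure Estimation

**Input:** The pairs $(\hat E_i,D_i)$ and the observed entries.

By matroid intersection, find sets $F_i\subset\hat E_i$ such that each restriction map $D_i\to\mathbb R^{\hat E_i\setminus F_i}$ is bijective and no column lies in more than $s$ of the sets.

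Stack bases of the spaces $C(F_i)$ into $\hat A$. Solve $X=\hat U\hat A$ for $\hat U$ on the observed entries.

**Return:** The labels $\{i:e\in F_i\}$, the spans of the blocks of $\hat U$, and $\hat U\hat A$.

---

Step (ii) adapts Karger's random contraction [10]. Subroutine 2 follows the greedy method for sparse bases [3].

**Theorem 2.** *Assume A1 and A2. Suppose the pattern is identifiable and has no twins, which is automatic for $r\ge2$. Suppose the fully observed rows of $X$ have rank $kr$, so that $C$ is known. Then Subroutines 1–3 return the labels, up to renumbering of the subspaces,*

- *in $N^{\gamma}\,\mathrm{poly}(n,N)$ exact arithmetic operations with step (i);*
- *with probability at least $1-\delta$, in $N^{2\alpha}\log(k/\delta)\,\mathrm{poly}(n,N)$ such operations with step (ii).*

*They then also return $X$ and $S_1,\dots,S_k$, provided the set $F$ of missing entries of each row satisfies*

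$$|F\cap E(T)|\le g(T)\quad\text{for all }T\subset[k].\tag{9}$$

*A row that violates (9) is not determined, even if $A$ is known.*

## III. Skeleton-Proof of Theorems 1 and 2

### A. Sparse vectors in the row space

Suppose first that C1 fails, so $|E(Q)\setminus E(i)|<r|Q|$ for some $i\notin Q$. Then a nontrivial combination of the rows of $A$ in the blocks $Q$ vanishes outside $E(i)$. Adding it to a row of block $i$ enlarges no label. The inverse operation on $U$ adds a nonzero vector of $S_i$ to a basis vector of some $S_j$ with $j\in Q$. This gives a different model of no larger cost. So C1 is necessary, and **all lemmas below assume C1**.

Let $C_i$ be the span of the rows in block $i$, and let $C_T=\sum_{i\in T}C_i$. Lemma 1 shows that this sum is direct. We write $z^i\in C_i$ for the components of $z\in C$, and say that $F$ *involves* $i$ if $z^i\ne0$ for some $z\in C(F)$.

**Lemma 1.** *We have $g\ge0$, $\operatorname{rank}X=kr$, and*

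$$\rho(F)=\min_{T\subset[k]}\big(g(T)+|F\setminus E(T)|\big),\tag{10}$$

*with $C(F)\subset C_T$ for every minimizer $T$. Moreover:*

*(a) If $F$ involves $i$, then $\rho(F)\ge g(i)$. Equality implies $F\subset E(T_i)$ and $C(F)\subset C_{T_i}$.*

*(b) If $T$ is $i$-tight, then $C(E(T))=C_T$.*

*(c) If $j\in T_i-i$, then $g(j)\le g(i)$, with equality exactly when $i$ and $j$ are twins.*

Since $X$ has rank $kr$, every model consists of $r$-dimensional subspaces that span the column space. Factor $X$ in a basis adapted to the model, and take the row spaces of the coefficient blocks. This gives a bijection between models and unordered decompositions

$$C=W_1\oplus\dots\oplus W_k,\qquad\dim W_i=r,\tag{11}$$

in which no column lies in more than $s$ supports. The cost is the sum of the sizes of the supports. The true model corresponds to the spaces $C_i$, with supports $E(i)$.

**Lemma 2.** *The restriction map $C_{T_i-i}\to\mathbb R^{Z_i}$ is bijective. For $e\in Z_i$, let $z_{ie}$ be the preimage of the unit vector at $e$. Then $z_{ie}$ vanishes outside $E(i)+e$. For $f\in E(i)$, we have $z_{ie}(f)\ne0$ if and only if $f\to e$ is an arc through $i$.*

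### B. Competing models

**Lemma 3.** *If C2 and C3 hold, then $X$ is identifiable.*

**Lemma 4.** *If $i$ and $j$ are twins and $|E(j)\setminus E(i)|\ge2$, then $X$ is not identifiable.*

**Lemma 5.** *If C2 fails, then $X$ is not identifiable.*

C1 gives $|E(j)\setminus E(i)|\ge r$, so Lemma 4 shows that C3 is necessary. This proves the equivalence in Theorem 1.

To test C1 and compute the sets $T_i$ and $T_{ie}$, it suffices to minimize $g$ over sets with at most two prescribed members and one prescribed non-member. By (3), $g$ is submodular, so this takes polynomial time [16, Ch. 45].

### C. Label assignment and erasure estimation

**Lemma 6.** *The list from Subroutine 1 contains $E(T_1),\dots,E(T_k)$. This holds always in step (i), and with probability at least $1-\delta$ in step (ii).*

**Lemma 7.** *Suppose the list contains these sets, and the pattern is identifiable and has no twins. Then, after renumbering, Subroutine 3 finds $F_i=E(i)$ and $C(F_i)=C_i$ for all $i$.*

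It remains to treat a row with missing set $F$. Its observed entries determine it within $C$ exactly when $C(F)=\{0\}$. By (10),

$$\dim C(F)=\max_T\big(|F\cap E(T)|-g(T)\big),$$

so this is equivalent to (9). If (9) fails, any sufficiently small vector of $C(F)$ can be added to the row. This keeps $A$, the rank of $U$ and the observations unchanged. Theorem 2 follows.

## IV. Examples

The following examples have $s=2$ and can be checked by hand.

*Fifty-seven channels.* Take $r=3$ and $N=57$, the number of channels in [7]. Without overlap, Corollary 2(a) allows at most 14 disturbances. Now take 18 disturbances, with one channel for each label $\{i,i+1\}$ and each label $\{i,i+2\}$. Add pure channels until each disturbance reaches five channels. This gives 33 mixed and 24 pure channels, and the pattern is identifiable by Corollary 1. Here $\gamma=2$, and (9) permits any two erasures in a row.

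*No pure channel.* Take $k=3$, and use the labels $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ on $2r+1$, $2r+1$, $2r$ columns respectively. Then $T_1=\{1,2,3\}$, $T_2=\{2\}$ and $T_3=\{3\}$, so (5) fails. However, every arc ends at a column labeled $\{2,3\}$, and none starts at one. Hence the model is unique. Deleting one column labeled $\{1,3\}$ makes 1 and 2 twins, and Lemma 4 gives a second model.

*An exchange cycle.* Suppose C1 holds and disturbance $j$ reaches exactly $r+1$ channels. Suppose two of them, $f$ and $e$, have labels $\{i,j\}$ and $\{i',j\}$ with $i\ne i'$. Then $f\to e$ through $i$ and $e\to f$ through $i'$. Identifiability fails, however many channels the other disturbances reach.

## V. Conclusion

For generic data in the union and sums of independent subspaces of equal dimension, identifiability is decided by a surplus count and an exchange digraph. Mixed columns, which act as outliers in the local step of [7], can reduce the number of columns needed beyond the rank from $k-1$ to three. We have not treated noise or dependent subspaces. The recovery method also needs the row space, so it does not cover the heavy random erasures considered in [7].

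## Appendix

Let $A[Q,B]$ be the submatrix with row blocks $Q$ and columns $B$. If the nonzero entries of a matrix are distinct indeterminates, its rank is the size of a maximum matching of rows to columns through these entries [5]. By the deficiency form of Hall's theorem [12], the left null space of $A[Q,B]$ therefore has dimension

$$\max_{T\subset Q}\big(r|T|-|E(T)\cap B|\big).\tag{12}$$

We use A2 only for finitely many nonzero polynomials, and their product is the polynomial in A2.

### A. Proof of Lemma 1

*Proof.* For $j\ne i$, C1 gives $|E(i)\setminus E(j)|\ge r$. Hence $g(i)\ge0$, and so $g\ge0$. By (12), $A$ has rank $kr$, and so does $X$.

Applying (12) to the columns outside $F$ gives

$$\dim C(F)=\max_T\big(r|T|-|E(T)\setminus F|\big),$$

which is (10). The space $C(F)\cap C_T$ is cut out of $C_T$ by $|E(T)\setminus F|$ equations. For an optimal $T$ it thus has dimension at least $\dim C(F)$, so $C(F)\subset C_T$.

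(a) A minimizer $T$ contains $i$, so $\rho(F)\ge g(T)\ge g(i)$. In case of equality, $T$ is $i$-tight and $F\subset E(T)$.

(b) We have $C_T\subset C(E(T))$, so $E(T)$ involves $i$. By (a), $\dim C(E(T))\le|E(T)|-g(i)=r|T|$.

(c) By C1, $g(j)\le g(T_i)=g(i)$. If equality holds, $T_i$ is $j$-tight, so $T_i\subset T_j$. Then $T_j$ is $i$-tight, so $T_j=T_i$. The converse is immediate. □

### B. Proof of Lemma 2

*Proof.* For any $i$-tight $T$, the matrix $A[T-i,\,E(T)\setminus E(i)]$ is square. It is invertible by C1 and (12). Taking $T=T_i$ proves the first two assertions. Taking $T=T_{ie}$ and using the uniqueness of the preimage shows that $z_{ie}\in C_{T_{ie}-i}$.

Write $z_{ie}=y^{\mathsf T}A$, and let $R\subset T_{ie}-i$ index the nonzero blocks $y_j$ of $y$. Suppose $R\ne T_{ie}-i$. For each $Q\subset R$, the minimality of $T_{ie}$ shows that either $e\notin E(Q)$ or $Q+i$ is not $i$-tight. In both cases $|E(Q)\cap(Z_i-e)|\ge r|Q|$. By (12), $A[R,Z_i-e]$ has independent rows. But the nonzero vector $y$ annihilates it, a contradiction. Hence $R=T_{ie}-i$.

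For $f\in E(i)$ we have $z_{ie}(f)=\sum_{j\in L_f\cap R}y_j^{\mathsf T}a_{jf}$, and $y$ does not depend on column $f$. Generically this is nonzero exactly when $L_f\cap R\ne\emptyset$, which is (4). □

### C. Proof of Lemma 3

*Proof.* Take a model (11) whose cost is at most the true cost, and let $F_i$ be the support of $W_i$. Any $q$ of the spaces $W_i$ span dimension $qr$, so they have nonzero components in at least $q$ of the spaces $C_j$. By Hall's theorem, we can renumber so that $W_i$ has a nonzero component in $C_i$. Lemma 1(a) gives

$$|F_i|=\rho(F_i)+\dim C(F_i)\ge g(i)+r=|E(i)|.$$

The bound on the cost forces equality for every $i$. Hence $W_i=C(F_i)\subset C_{T_i}$ and $F_i\subset E(T_i)$.

The projection $W_i\to C_i$ is bijective. For $r=1$ this holds because it is nonzero. For $r\ge2$, C3 and Lemma 1(c) give $g(j)<g(i)$ for all $j\in T_i-i$. With the indices sorted by surplus, the change of basis from the $C_i$ to the $W_i$ is then block triangular. It is invertible, so its diagonal blocks are invertible.

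It follows that $C(F_i)\cap C_{T_i-i}=\{0\}$. Therefore the square matrix

$$\big(z_{ie}(f)\big),\qquad e\in Z_i,\quad f\in E(T_i)\setminus F_i,$$

is invertible. Its columns with $f\in Z_i$ are unit vectors. Deleting them and the corresponding rows leaves an invertible matrix with rows $F_i\setminus E(i)$ and columns $E(i)\setminus F_i$. By Lemma 2, a nonzero term of its determinant matches $E(i)\setminus F_i$ to $F_i\setminus E(i)$ by arcs through $i$.

Collect these arcs over all $i$, with multiplicity. Column $e$ lies in $|L_e|+\mathrm{in}(e)-\mathrm{out}(e)$ of the sets $F_i$, and this number is at most $s$. If $\mathrm{in}(e)>0$, then $e$ is full by C2, so $\mathrm{out}(e)>0$. A nonempty collection would thus contain a directed cycle, contrary to C2. Hence $F_i=E(i)$ for all $i$, and $W_i=C_i$ by Lemma 1(b). □

### D. Proof of Lemma 4

*Proof.* By Lemma 2, every $w\in C_j$ equals $\sum_{e\in Z_i}w(e)z_{ie}$. So there is $e\in E(j)\setminus E(i)$ such that $z=z_{ie}$ has $z^j\ne0$. Likewise there is $f\in E(i)\setminus E(j)$ such that $\tilde z=z_{jf}$ has $\tilde z^i\ne0$. Define

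$$W_i=\{w\in C_i+\mathbb Rz:w(f)=0\},\qquad W_j=\{w\in C_j+\mathbb R\tilde z:w(e)=0\},$$

and $W_l=C_l$ for all other $l$. These spaces have dimension $r$. The supports of $W_i$ and $W_j$ lie in $E(i)-f+e$ and $E(j)-e+f$, so no label grows in size.

We show that their sum is $C$. Let $\pi(w)=(w^i(f),w^j(e))$. The sum contains $\ker\pi$. It also contains vectors whose images under $\pi$ are $(-z(f),z^j(e))$ and $(\tilde z^i(f),-\tilde z(e))$. It suffices to prove that

$$z(f)\,\tilde z(e)-z^j(e)\,\tilde z^i(f)\ne0.\tag{13}$$

Write $z=y^{\mathsf T}A$ and $\tilde z=\tilde y^{\mathsf T}A$. The vectors $y$ and $\tilde y$ span the left null spaces of $A[T_i-i,Z_i-e]$ and $A[T_j-j,Z_j-f]$. Neither matrix contains column $e$ or column $f$. After rescaling, which does not affect (13), $y$ and $\tilde y$ are therefore polynomial in the other columns.

Since $y_i=0$ and $\tilde y_j=0$, the first product in (13) involves neither $a_{if}$ nor $a_{je}$. The second product is $(y_j^{\mathsf T}a_{je})(\tilde y_i^{\mathsf T}a_{if})$, a nonzero bilinear form in these two vectors. So (13) holds generically.

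We have obtained a model of no larger cost. The support of $W_i$ misses $f$, so $W_i\ne C_i$. It has at most one column outside $E(i)$, so $W_i\ne C_j$. Hence the model differs from the true one. □

### E. Proof of Lemma 5

*Proof.* By Lemma 4, we may assume that all twins $i,j$ satisfy $|E(j)\setminus E(i)|=1$. In particular, $r=1$ if twins exist.

Choose arcs $f_t\to f_{t+1}$ through $i_t$, for $t=1,\dots,q$, as follows. If some arc ends at a column that is not full, take that arc alone. Otherwise take a shortest directed cycle, with indices modulo $q$. In both cases,

$$f_u\to f_{t+1}\text{ is not an arc when }u\ne t.\tag{14}$$

Put $z_t=z_{i_tf_{t+1}}$, so that $z_t(f_t)\ne0$. Define $\Phi:C\to C$ by

$$\Phi(w)=w-\sum_{t=1}^q\frac{w^{i_t}(f_t)}{z_t(f_t)}\,z_t,$$

and let $W_i=\Phi(C_i)$.

For $w\in C_i$, only the terms with $i_t=i$ appear. If $u\ne t$ and $i_u=i_t$, then $z_t(f_u)=0$ by (14) and Lemma 2. Hence $W_{i_t}$ vanishes at $f_t$. So $f_t$ loses the index $i_t$, and the only possible gains are that of $i_t$ by $f_{t+1}$. No label exceeds size $s$, and the cost does not increase.

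Also, $\Phi(w)^i=w$ for $w\in C_i$, and $W_{i_1}\ne C_{i_1}$. Thus $W_{i_1}$ is none of the spaces $C_l$. It remains to prove that $\Phi$ is invertible.

We have $\det\Phi=\det(I_q-M)$, where $M_{tu}=z_t^{i_u}(f_u)/z_u(f_u)$. We show that the nonzero entries of $M$ form no directed cycle, so that $M$ is nilpotent. If $M_{tu}\ne0$, then $i_u\in T_{i_t}-i_t$. By Lemma 1(c), the indices $i_t$ along such a cycle have equal surplus, and consecutive ones are twins.

*Claim.* If $M_{tu}\ne0$ and $i=i_t$, $j=i_u$ are twins, then $u=t+1$, $E(j)\setminus E(i)=\{f_{t+1}\}$, and $f_t\in E(j)$.

To prove the claim, put $e=f_{t+1}$ and $f=f_u\in E(j)$. Since $u\ne t$, there is no arc $f\to e$. Since $z_t^j\ne0$, the proof of Lemma 2 gives $j\in T_{ie}$. Then (4) forces $f\notin E(i)$, so $E(j)\setminus E(i)=\{f\}$.

Suppose $e\ne f$. Then $e\in Z_j$ and $z_t(f)=0$. Let $h$ be the only column of $E(i)\setminus E(j)$, and choose $c\in C_i$ so that $z_t-z_t^j+c$ vanishes at $h$. This vector lies in $C_{T_j-j}$, and its restriction to $Z_j$ is the unit vector at $e$. So it equals $z_{je}$. Its value at $f$ is $-z_t^j(f)\ne0$. By Lemma 2 there is an arc $f\to e$, a contradiction.

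Hence $e=f$, that is, $u=t+1$. The set $\{i,j\}$ is $i$-tight and meets $L_e$, so it equals $T_{ie}$. The arc $f_t\to e$ through $i$ now gives $j\in L_{f_t}$. This proves the claim.

By the claim, a cycle of nonzero entries contains $M_{t-1,t}$ and $M_{t,t+1}$ for some $t$. Put $i=i_{t-1}$, $j=i_t$ and $l=i_{t+1}$. Then $E(j)\setminus E(i)=\{f_t\}$ and $f_t\in E(l)$. Thus $i,j,l$ are distinct. As $i$ and $l$ are twins, $E(l)\setminus E(i)=\{f_t\}$ as well. Therefore $|E(\{j,l\})\setminus E(i)|=1$, contradicting C1. □

### F. Proof of Lemma 6

*Proof.* By Lemma 1(b), $\rho(E(i))=\rho(E(T_i))=g(i)$. Together with Lemma 1(a), this shows that $E(T_i)$ is the closure of $E(i)$. It is also the closure of $g(i)\le\gamma$ of its own columns, which settles step (i).

In step (ii), fix $i$. A trial that never draws from $E(i)$ ends at $W=C_i$ and lists $E(T_i)$. Suppose the trial has avoided $E(i)$ so far, and let $p=\dim W>r$. Then $W=C(F)$, where $F$ is the support of $W$. A minimizer $T$ in (10) satisfies

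$$i\in T,\qquad r|T|\ge p,\qquad|F|\ge p+g(T).$$

By C1, $|F|>|E(i)|$. So the next draw avoids $E(i)$ with probability at least $1/N$.

Next let $d=\min_l|E(l)|$. Labels have size at most $s$, so $|E(T)|\ge d|T|/s$. Together with $g(T)\ge0$, this gives $g(T)\ge(p/r)(d/s-r)$, and hence $|F|\ge pd/(sr)$. So the next draw also avoids $E(i)$ with probability at least $1-\alpha/p$.

Use the first bound for $p\le\alpha$ and the second for $p>\alpha$. Since $kr\le N$, the trial lists $E(T_i)$ with probability at least

$$N^{-\alpha}\prod_{\alpha<p\le kr}\frac{p-\alpha}{p}\ge N^{-2\alpha}.$$

All trials miss it with probability at most $\delta/k$. A union bound over $i$ completes the proof. □

### G. Proof of Lemma 7

*Proof.* The sets $E(T_i)$ are distinct, by Lemma 1(b) and the absence of twins. We show by induction that Subroutine 2 maintains $D=C_J$, where $J$ is the set of $i$ for which $E(T_i)$ has been processed.

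When $F$ is reached, $J$ contains every $j$ with $g(j)<\rho(F)$. If $F$ is recorded, it involves some $i\notin J$. Then $\rho(F)=g(i)$ and $F\subset E(T_i)$ by Lemma 1(a). Since $F$ is closed and has the same rank as $E(T_i)$, the two sets are equal. Lemma 1(c) gives $T_i-i\subset J$. So the recorded pair is $(E(T_i),C_{T_i-i})$, and $D$ becomes $C_{J+i}$. Conversely, each $E(T_i)$ is recorded when first reached, because $C_i\not\subset D$ at that time.

In Subroutine 3, the admissible sets $F_i$ are the complements of the column bases of a matrix with row space $D_i$, restricted to $\hat E_i$. They are thus the bases of a matroid. Take the direct sum of these matroids on the pairs $(i,e)$. The bound of $s$ pairs per column defines a partition matroid on the same set. A largest common independent set can be found in polynomial time [16, Ch. 41]. By Lemma 2, the choice $F_i=E(i)$ is feasible, so a feasible choice is found.

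For any feasible choice, $|F_i|=|E(i)|$, and $C(F_i)$ is a complement of $C_{T_i-i}$ in $C_{T_i}$. Sorting by surplus shows that the spaces $C(F_i)$ form a decomposition (11). Its cost is at most the true cost. By identifiability, $C(F_i)=C_i$, and so $F_i=E(i)$. □

### H. Proofs of the corollaries

For $s=2$ we have $g(T)=\sum_{i\in T}g(i)-m(T)$ and $N-kr=g([k])$.

*Proof of Corollary 1.* Here $g(T)=\gamma|T|-m(T)$, so (6) is the same as (5). If it fails for some $T$, then either C1 fails or the members of $T$ are twins by Lemma 1(c). □

*Proof of Corollary 2.* (a) With pure columns there are no arcs, and C1 says that all $g(i)\ge0$. The set $T_i$ consists of $i$ and the indices of surplus zero. So C3 holds exactly when at most one surplus is zero, and the least possible value of $g([k])$ is $k-1$.

(b) Use each label $\{i,i+1\}$ and $\{i,i+2\}$ in $[k]$ once. This graph has $2k-3$ edges and maximum degree at most $4\le r+2$. Add pure columns until every $|E(i)|=r+2$. Each vertex has at most two smaller neighbors, so $m(T)\le2|T|-3$ for $|T|\ge2$. Corollary 1 applies, and $g([k])=3$.

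Conversely, suppose an identifiable pattern has $g([k])\le2$. Then $0\le g(i)\le2$ for all $i$, and by C3 at most one surplus equals 2. By (a), there is a mixed column $f$. Let its label be $\{i,j\}$ with $g(j)\le g(i)$, so that $g(j)\le1$. Then

$$g(\{i,j\})\le g(i)+g(j)-1\le g(i).$$

By C1, $g(j)=1$ and $\{i,j\}$ is $i$-tight. By C3, $g(i)=2$. The same argument applies to every mixed column, so all mixed labels contain $i$. The $r$ columns of $E(j)\setminus E(i)$ are therefore pure. Each receives an arc from $f$, contrary to C2.

(c) Put $c=N-kr$. With no pure columns, $\sum_ig(i)=kr+2c$. By C1 and C3, $g(i)\le c$ for all $i$, with at most one equality. So $kr+2c\le k(c-1)+1$, which forces $c\ge r+2$.

For the construction, take indices modulo $k$. Use each label $\{i,i+1\}$ on $r-1$ columns and each label $\{i,i+2\}$ on one column. Let $b_d$ be the number of $i\notin T$ with $i+d\in T$. The surplus of $T$ so far is $(r-1)b_1+b_2$, which equals $r$ for a singleton. For $2\le|T|\le k-2$ it is at least $r+1$, by the following cases.

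- If $b_1=1$, then $T$ is an interval and $b_2=2$.
- If $b_1=2$, then $b_2\ge1$, because $b_2=0$ would give $b_1=k/2\ge4$. The surplus is then at least $2r-1\ge r+1$.
- If $b_1\ge3$, the surplus is at least $3(r-1)\ge r+1$.

Now add $r+2$ mixed columns with disjoint labels. This preserves (5) for $|T|\le k-2$. For $|T|\ge k-1$, every label meets $T$, so $g(T)\ge r+2>g(i)$. Thus (5) holds, and $N=kr+r+2$. □

*Proof of Corollary 3.* Let $Q$ be nonempty with $i\notin Q$. After deleting $i$, all degrees are at least $2r$, so at least $r|Q|$ of the remaining edges meet $Q$. This is C1.

Equality holds exactly when every vertex of $Q$ has degree $2r+1$, is adjacent to $i$, and has its other neighbors in $Q$. In that case $|Q|\ge2r+1$. If $i$ also has degree $2r+1$, then $Q+i$ is a component $K_{2r+2}$.

Suppose there is no such component. Then $T_i\ne\{i\}$ only if $i$ has degree above $2r+1$. The other members of $T_i$, and both ends of every edge in $Z_i$, have degree exactly $2r+1$. So there are no twins, and no arc starts where another ends. All columns are full, so Theorem 1 gives uniqueness.

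Conversely, two vertices $i,j$ of a component $K_{2r+2}$ are twins with $|E(j)\setminus E(i)|=2r\ge2$, and Lemma 4 applies. □
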